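\documentclass[a4paper,12pt]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage{hyperref}

\newcommand{\mr}{\mathbb{R}}
\newcommand{\me}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dtc}{DTC}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{Bounds for Smooth Rademacher Processes\\ on $\ell_1$-Balls and Convex Hulls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract:}
We consider Rademacher processes with $n$ coefficients that depend nonlinearly on a parameter in the unit $\ell_1$-ball of $\mr^l$. We show that bounded first and second partial derivatives imply the bound $\sqrt{n\log l}$ of the linear case, without convexity, Euclidean contraction or generalized linear structure. More precisely, for bounded gradients that are H\"older continuous of order $s-1\in(0,1]$ with respect to the $\ell_1$-norm, we determine the worst-case expected supremum for all $n\geq\log(el)$, up to constants depending on $s$. The linear rate holds exactly for $s>3/2$. In this range, and for smoothness on a neighborhood of radius $\operatorname{diam}T$, the supremum over the convex hull of a set $T$ in any finite-dimensional normed space is controlled by Talagrand's functional of $T$ alone. Finally, convex bodies admit uniform convergence for functions with bounded Lipschitz gradient from polylogarithmically many samples if and only if they can be approximated by polytopes with quasi-polynomially many vertices.
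\end{abstract}

\section{Introduction}

This paper is about the size of
\begin{equation}\label{eq.quantity}
\me\sup_{\theta\in\Theta}|X_\theta-X_0|,\qquad X_\theta:=\sum_{i=1}^n\epsilon_i\phi_\theta(x_i),
\end{equation}
where $\Theta:=\{\theta\in\mr^l:\|\theta\|_1\leq M\}$, the $\epsilon_i$ are independent Rademacher variables and the covariables $x_i$ are fixed. For linear $\theta\mapsto\phi_\theta$ with bounded coefficients, \eqref{eq.quantity} is at most of order $M\sqrt{n\log l}$. This is why $\ell_1$-penalized estimation works for $l\gg n$. We ask how much of the linearity is needed.

The known answers impose Euclidean or linear structure. Lederer \cite{Lederer10} obtains the order $\sqrt{n\log l}\,\log n$ if the parametrization is Lipschitz with respect to $\|\cdot\|_2$. Even linear functions with coefficients $\pm1$ can have Lipschitz constant $\sqrt l$ in this sense, and he treats the linear case separately. He also gives a bound free of $l$ for contractions of two linear forms with highly correlated covariables. Van de Geer \cite{Geer13} asks whether the tuning parameter $\sqrt{\log l/n}$ of the Lasso is appropriate for nonlinear models. She confirms this for Lipschitz functions of a fixed number of linear forms, and for general componentwise Lipschitz losses under an eigenvalue condition that excludes $l>n$. Vector contraction inequalities \cite{Maurer16,Foster19} quantify the dependence on the number of linear forms. The results of Mei, Bai and Montanari \cite{Mei18} for $l\gg n$ rest on a ``generalized gradient linearity'' condition.

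There is also evidence that such structure is necessary. Feldman \cite{Feldman16} shows that for functions with bounded partial derivatives on $\Theta$, even convex ones, uniform convergence can require $n$ of order $l$. On the Euclidean ball he proves the same for functions with Lipschitz gradient, and he remarks that analogous modifications are possible for other $\ell_p$-norms. We show that $p=1$ is different: there, smoothness alone gives the rate of the linear case.

Our tool is a form of chaining in which the links are averages. Maurey's method \cite{Pisier81,Carl85}, which is used in \cite{Lederer10}, replaces $\theta$ by the mean $\bar Y_m$ of $m$ random vertices of $\Theta$ with expectation $\theta$. In the $\ell_1$-norm, $\bar Y_m$ need not be close to $\theta$ before $m$ reaches $l$, so it does not provide a useful net. However, $\me f(\bar Y_m)$ is close to $f(\theta)$ for smooth $f$, and we can write
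\begin{equation*}
f(\theta)=\me f(\bar Y_1)+\sum_{m=1,2,4,\dots}\big(\me f(\bar Y_{2m})-\me f(\bar Y_m)\big).
\end{equation*}
At smoothness $s$, the term with index $m$ is a convex combination of at most $(2l)^{2m}$ fixed quantities of size $m^{1-s}$. It therefore costs $m^{3/2-s}\sqrt{n\log l}$, and the exponent $3/2$ appears.

The small bias of Maurey's sample is familiar from Bernstein polynomials, and it has been used for sparsification \cite{Shalev10} and convex aggregation \cite{Lecue13}. Comparing a sample with its halves is an idea from exact simulation \cite{Nacu05} and multilevel Monte Carlo \cite{Giles15}. We turn these ideas into a chaining bound in the second part, where an information inequality handles the critical exponent. The third part combines them with Majorizing Measures, and the fourth part contains the lower bounds.

\paragraph{Notation:} We write $K$ for universal constants and $K_s$ for constants depending only on $s$. Their values may change from line to line. We set $[m]:=\{1,\dots,m\}$, $\epsilon:=(\epsilon_1,\dots,\epsilon_n)$ and
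\begin{equation*}
\Phi(\theta):=n^{-1/2}(\phi_\theta(x_1),\dots,\phi_\theta(x_n)),\qquad\text{so that}\qquad X_\theta=\sqrt n\,\langle\epsilon,\Phi(\theta)\rangle.
\end{equation*}
Let $C$ be a convex subset of a finite-dimensional normed space $(E,\|\cdot\|)$ and let $1<s\leq2$. A map $F$ with values in a Euclidean space is called \emph{$(A,B,s)$-smooth on $C$} if it is continuously differentiable near $C$ and, in operator norm,
\begin{equation*}
\|F'(\theta)\|\leq A,\qquad\|F'(\theta)-F'(\tilde\theta)\|\leq B\|\theta-\tilde\theta\|^{s-1}\qquad\forall\theta,\tilde\theta\in C.
\end{equation*}
If every function $\theta\mapsto\phi_\theta(x_i)$ is $(A,B,s)$-smooth, then so is $\Phi$. On $\Theta$ we always use the $\ell_1$-norm. A twice continuously differentiable $\Phi$ is thus $(A,B,2)$-smooth on $\Theta$ as soon as
\begin{equation}\label{eq.entrywise}
\frac1n\sum_{i=1}^n\big(\partial_j\phi_\theta(x_i)\big)^2\leq A^2,\qquad\frac1n\sum_{i=1}^n\big(\partial_j\partial_{j'}\phi_\theta(x_i)\big)^2\leq B^2
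\end{equation}
for all $j,j'\in[l]$ and $\theta\in\Theta$. These conditions concern single entries of the gradients and Hessians only.

For a bounded set $T\subset E$, Talagrand's functional \cite{Talagrand05} is
\begin{equation*}
\gamma_2(T):=\inf\sup_{t\in T}\sum_{h\geq0}2^{h/2}\dist(t,T_h),
\end{equation*}
where the infimum runs over subsets $T_h\subset T$ with $|T_0|=1$ and $|T_h|\leq2^{2^h}$. It is equivalent to the Majorizing Measures integral, which is called $\gamma_1$ in \cite{Lederer10}.

\paragraph{Main Results:} For $n\geq\log(el)$, let $k$ be the largest integer in $[l]$ with $k\log(el/k)\leq n$, and define
\begin{equation*}
r_s(n,l):=\begin{cases}
\sqrt{\log(el)}&\text{if }3/2<s\leq2,\\
\sqrt{\log(el)\log(ek)}&\text{if }s=3/2,\\
k^{3/2-s}\sqrt{\log(el/k)}&\text{if }1<s<3/2.
\end{cases}
\end{equation*}
In Sections~\ref{sec.upper} and~\ref{sec.lower}, we show that this is the exact worst-case order:

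\begin{theorem}\label{thm.ball}
Let $1<s\leq2$ and $n\geq\log(el)$.
\begin{itemize}
\item[(i)] If $\Phi$ is $(A,B,s)$-smooth on $\Theta$, then
\begin{equation*}
\me\sup_{\theta\in\Theta}|X_\theta-X_0|\leq K_s\sqrt n\,r_s(n,l)\,(AM+BM^s).
\end{equation*}
\item[(ii)] For $M=1$, there are functions $\theta\mapsto\phi_\theta(x_i)$, each $(1,1,s)$-smooth on $\Theta$, with
\begin{equation*}
\me\sup_{\theta\in\Theta}|X_\theta-X_0|\geq K_s^{-1}\sqrt n\,r_s(n,l).
\end{equation*}
\end{itemize}
\end{theorem}

In particular, \eqref{eq.entrywise} implies the bound $K\sqrt{n\log(el)}(AM+BM^2)$. If $l\geq n^2$ and $u:=\log(el)/n\leq1$, the three rates, divided by $n$, are of order
\begin{equation*}
\sqrt u,\qquad\sqrt{u\log(e/u)},\qquad u^{s-1}.
\end{equation*}
For losses whose first and second partial derivatives have square integrable envelopes on a fixed $\ell_1$-ball, we obtain a positive answer to van de Geer's question (Corollary~\ref{cor.lasso}).

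A linear process on a convex hull attains its supremum at the extreme points. The next theorem, proved in Section~\ref{sec.hull}, is a substitute for this fact for nonlinear processes and arbitrary norms:

\begin{theorem}\label{thm.hull}
Let $3/2<s\leq2$ and let $T$ be a subset of diameter $\Delta<\infty$ of a finite-dimensional normed space. If $\Phi$ is $(A,B,s)$-smooth on $\{\theta:\dist(\theta,\conv T)\leq\Delta\}$, then
\begin{equation*}
\me\sup_{\theta,\tilde\theta\in\conv T}|X_\theta-X_{\tilde\theta}|\leq K_s\sqrt n\,(A+B\Delta^{s-1})\,\gamma_2(T).
\end{equation*}
\end{theorem}

Neither the dimension nor the cardinality of $T$ enters, so the bound improves for correlated covariables (Example~\ref{ex.design}). Ordinary chaining gives $\gamma_2(\conv T)$ in place of $\gamma_2(T)$. For the vertices of the $\ell_1$-ball, these are of order $\sqrt l$ and $\sqrt{\log l}$, and their ratio is unbounded even in $L^p$ for $2<p<\infty$ \cite{Zhang26}.

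Finally, we ask on which convex bodies smoothness has this effect. Let $C$ be a compact convex subset of the unit ball of an $l$-dimensional normed space. We set
\begin{equation*}
R_n(C):=\sup\frac1n\,\me\sup_{\theta,\tilde\theta\in C}|X_\theta-X_{\tilde\theta}|,
\end{equation*}
where the first supremum is over all choices of $n$ functions $\theta\mapsto\phi_\theta(x_i)$ that are $(1,1,2)$-smooth on $C$. Let $v(C,\delta)$ be the least number of points of $C$ whose convex hull is within distance $\delta$ of every point of $C$. In Section~\ref{sec.converse}, we prove:

\begin{theorem}\label{thm.converse}
There is a universal constant $K$ such that for all such $C$, all $n$ and all $0<\delta<1$:
\begin{itemize}
\item[(i)] $R_n(C)\leq2\delta+K\sqrt{\log(e\,v(C,\delta))/n}$.
\item[(ii)] If $\log v(C,\delta)\geq K(n+\log(el/\delta))$, then $R_n(C)\geq\delta^2/(K\log(el/\delta))$.
\end{itemize}
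\end{theorem}

Hence, for any family of such bodies, the least $n$ with $R_n(C)\leq\delta$ is bounded by a polynomial in $\log l$ and $1/\delta$ if and only if $\log v(C,\delta)$ is bounded by such a polynomial.

\section{Sampling Bounds}

We first construct the chain links and bound each of them by counting. The second section provides a finer bound for a single link. In the third section, we derive Theorem~\ref{thm.ball}(i) and apply it to penalized estimation.

\subsection{Chaining by Subsampling}

For a finite set $S\subset\mr^n$, the inequalities of Hoeffding and Cauchy--Schwarz give
\begin{equation}\label{eq.max}
\me\max_{w\in S}|\langle\epsilon,w\rangle|\leq\max_{w\in S}\|w\|_2\,\sqrt{\min\{n,2\log(2|S|)\}}.
\end{equation}
For $y=(y_1,\dots,y_N)\in E^N$ and $I\subset[N]$, let $\bar y_I$ be the mean of $(y_i)_{i\in I}$, and let $\bar y:=\bar y_{[N]}$. We write
\begin{equation*}
U_mF(y):=\binom Nm^{-1}\sum_{|I|=m}F(\bar y_I).
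\end{equation*}

\begin{lemma}\label{lem.sub}
Let $y_1,\dots,y_N$ have mutual distances at most $\Delta$, and let $F$ be $(A,B,s)$-smooth on their convex hull. Then, for $1\leq m\leq N$,
\begin{equation*}
\|F(\bar y)-U_mF(y)\|_2\leq B\Delta^s\sum_{r=m+1}^Nr^{-s}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $|I|=r\geq2$. The vectors $\bar y_{I\setminus\{i\}}-\bar y_I=(\bar y_{I\setminus\{i\}}-y_i)/r$, $i\in I$, sum to zero and have norm at most $\Delta/r$. In the Taylor expansion around $\bar y_I$, the linear terms therefore cancel, and
\begin{equation*}
\Big\|\frac1r\sum_{i\in I}F(\bar y_{I\setminus\{i\}})-F(\bar y_I)\Big\|_2\leq B(\Delta/r)^s.
\end{equation*}
Averaging over $I$ gives the same bound for $\|U_{r-1}F(y)-U_rF(y)\|_2$. It remains to sum over $r$.
\end{proof}

Now let $V\subset E$ be a finite set of diameter $\Delta$, and let $\Phi$ be $(A,B,s)$-smooth on $\conv V$. Our chain links are the symmetric functions
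\begin{equation*}
G_m(y):=\Phi(\bar y)-U_m\Phi(y),\qquad y\in V^{2m}.
\end{equation*}
By Lemma~\ref{lem.sub},
\begin{equation}\label{eq.link}
\|G_m(y)\|_2\leq B\Delta^sm^{1-s}\qquad\forall y\in V^{2m}.
\end{equation}
Given $\theta\in\conv V$, take i.i.d.\ variables $Y_1,Y_2,\ldots\in V$ with expectation $\theta$, and let $\bar Y_m$ be the mean of the first $m$ of them. Then $\me G_m(Y_1,\dots,Y_{2m})=\me\Phi(\bar Y_{2m})-\me\Phi(\bar Y_m)$, and $\me\Phi(\bar Y_m)\to\Phi(\theta)$ by the law of large numbers. Hence
\begin{equation}\label{eq.chain}
\Phi(\theta)=\me\Phi(Y_1)+\sum_m\me G_m(Y_1,\dots,Y_{2m}).
\end{equation}
Throughout this part, sums over $m$ run through the powers of two $1,2,4,\dots$. The point of \eqref{eq.chain} is that $\theta$ enters the right-hand side only through the law of the sample.

\begin{proposition}\label{prop.polytope}
If $3/2<s\leq2$ and $\Phi$ is $(A,B,s)$-smooth on $\conv V$, then
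\begin{equation*}
\me\sup_{\theta,\tilde\theta\in\conv V}|X_\theta-X_{\tilde\theta}|\leq K_s\sqrt{n\log(e|V|)}\,(A\Delta+B\Delta^s).
\end{equation*}
\end{proposition}

\begin{proof}
We may assume that $\Phi$ vanishes at some point of $\conv V$, so that $\|\Phi\|_2\leq A\Delta$ on $V$. By \eqref{eq.chain},
\begin{equation}\label{eq.sum}
\me\sup_{\theta\in\conv V}|\langle\epsilon,\Phi(\theta)\rangle|\leq\me\max_{w\in V}|\langle\epsilon,\Phi(w)\rangle|+\sum_mL_m,
\end{equation}
where $L_m:=\me\max_{y\in V^{2m}}|\langle\epsilon,G_m(y)\rangle|$. By \eqref{eq.max} and \eqref{eq.link}, the first term is at most $KA\Delta\sqrt{\log(e|V|)}$, and $L_m\leq KB\Delta^sm^{3/2-s}\sqrt{\log(e|V|)}$. These bounds form a convergent geometric series.
\end{proof}

\subsection{An Information Bound}

For $s=3/2$, counting charges about $\sqrt{\log l}$ to each of $\log k$ links. This is too much, because one parameter $\theta$ cannot make all links large at the same time. We quantify this with the Shannon entropy $H$ and the mutual information $I$, both in natural units.

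For a random vector $Y=(Y_1,\dots,Y_N)$ with finitely many values, let $Y_{-r}$ be $Y$ without its $r$-th coordinate. Han's dual total correlation \cite{Han78} is
\begin{equation*}
\dtc(Y):=H(Y)-\sum_{r=1}^NH(Y_r\,|\,Y_{-r}).
\end{equation*}
It is nonnegative by the chain rule. Austin \cite{Austin18,Austin20} discovered that this quantity controls decompositions of a law into concentrated pieces. The next lemma is a vector-valued bound in the same spirit. For the use of mutual information in chaining, see also \cite{Asadi18}.

\begin{lemma}\label{lem.info}
Let $V$ be finite, and let $Y\in V^N$ be a random vector that may depend on $\epsilon$. Let $G:V^N\to\mr^n$ satisfy $\|G\|_2\leq a$, and let $\|G(y)-G(\tilde y)\|_2\leq b$, with $b>0$, whenever $y$ and $\tilde y$ differ in one coordinate. Then
\begin{equation*}
\me\langle\epsilon,G(Y)\rangle\leq2a\sqrt{\dtc(Y)}+2bN\sqrt{\log|V|}.
\end{equation*}
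\end{lemma}

\begin{proof}
For any random element $R$, Pinsker's inequality and the independence of the $\epsilon_i$ give $\me\|\me[\epsilon|R]\|_2^2\leq2\sum_iI(\epsilon_i;R)\leq2I(\epsilon;R)$. So, for bounded $\mr^n$-valued $f$,
\begin{equation}\label{eq.pinsker}
\me\langle\epsilon,f(R)\rangle\leq\sqrt{2I(\epsilon;R)\,\me\|f(R)\|_2^2}.
\end{equation}
Fix $D>\dtc(Y)$ and set $\tau:=2D/(Nb^2)$. Let $W:=\sqrt\tau\,G(Y)+Z$, where $Z$ is a standard Gaussian vector independent of $(\epsilon,Y)$.

For fixed $Y_{-r}$, the possible conditional laws of $W$ given $Y$ are Gaussian and have mutual Kullback--Leibler divergences at most $\tau b^2/2$. Hence $I(Y_r;W|Y_{-r})\leq\tau b^2/2$. The chain rule gives $H(Y|W)\geq\sum_rH(Y_r|Y_{-r},W)$, and therefore
\begin{equation}\label{eq.mi}
I(Y;W)\leq\dtc(Y)+\sum_{r=1}^NI(Y_r;W|Y_{-r})\leq2D.
\end{equation}
Set $\hat G:=\me[G(Y)|W]$. We use the identity of Guo, Shamai and Verd\'u \cite{Guo05}: for a bounded random vector observed in this way, the derivative of $I(G(Y);W)$ with respect to $\tau$ is $\frac12\me\|G(Y)-\hat G\|_2^2$. This mean square error is non-increasing in $\tau$, so
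\begin{equation*}
\me\|G(Y)-\hat G\|_2^2\leq2I(Y;W)/\tau\leq2Nb^2.
\end{equation*}
Given $Y$, the vector $W$ is independent of $\epsilon$. Thus $I(\epsilon;W)\leq2D$ by \eqref{eq.mi}, and $I(\epsilon;(Y,W))=I(\epsilon;Y)\leq N\log|V|$. Applying \eqref{eq.pinsker} with $R=W$ and with $R=(Y,W)$, we find
\begin{equation*}
\me\langle\epsilon,\hat G\rangle\leq2a\sqrt D,\qquad\me\langle\epsilon,G(Y)-\hat G\rangle\leq2bN\sqrt{\log|V|}.
\end{equation*}
We add these bounds and let $D$ decrease to $\dtc(Y)$.
\end{proof}

The Lipschitz property of $\Phi$ gives differences $b$ of order $1/m$ for $G_m$. We need slightly more:

\begin{lemma}\label{lem.diff}
Let $V$ have diameter at most $2$ and let $\Phi$ be $(1,1,3/2)$-smooth on $\conv V$. If $y,\tilde y\in V^{2m}$ differ in one coordinate, then $\|G_m(y)-G_m(\tilde y)\|_2\leq9m^{-7/6}$.
\end{lemma}

\begin{proof}
For $m=1$, this follows from \eqref{eq.link}. Let $m\geq2$. By symmetry, we may assume $y=(z,w)$ and $\tilde y=(z,\tilde w)$ with $z\in V^{2m-1}$. For $0<t\leq1$ and $u\in\conv V$, define
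\begin{equation*}
Q_t(u):=\frac{\Phi((1-t)u+tw)-\Phi((1-t)u+t\tilde w)}{t}.
\end{equation*}
Half of the $m$-element subsets of $[2m]$ contain the last index, so
\begin{equation}\label{eq.q}
2m\big(G_m(y)-G_m(\tilde y)\big)=Q_{1/(2m)}(\bar z)-U_{m-1}Q_{1/m}(z).
\end{equation}
The vector $Q_t(u)$ is an average of $\Phi'(\tilde u)(w-\tilde w)$ over points $\tilde u$ with $\|\tilde u-u\|\leq2t$. Hence $\|Q_t(u)-\Phi'(u)(w-\tilde w)\|_2\leq3\sqrt t$. For $t\geq1/m$, replacing both $Q_{1/(2m)}$ and $Q_{1/m}$ by $Q_t$ thus changes the right-hand side of \eqref{eq.q} by at most $12\sqrt t$.

The derivative of $Q_t$ is H\"older continuous of order $1/2$ with constant $2/t$. Lemma~\ref{lem.sub} therefore gives
\begin{equation*}
\|Q_t(\bar z)-U_{m-1}Q_t(z)\|_2\leq\frac2t\,2^{3/2}\sum_{r=m}^{2m-1}r^{-3/2}\leq\frac6{t\sqrt m}.
\end{equation*}
With $t=m^{-1/3}$, the norm of \eqref{eq.q} is at most $18m^{-1/6}$.
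\end{proof}

\subsection{Proof of Theorem~\ref{thm.ball}(i) and an Application}\label{sec.upper}

\begin{proof}[Proof of Theorem~\ref{thm.ball}(i)]
Passing to $(\Phi(M\theta)-\Phi(0))/(AM+BM^s)$, we may assume $M=A=B=1$ and $\Phi(0)=0$. Then $\Theta=\conv V$ for $V:=\{\pm e_1,\dots,\pm e_l\}$, and $\Delta=2$. The case $s>3/2$ is Proposition~\ref{prop.polytope}. For the other cases, we set $\Lambda:=\log(el/k)\geq1$ and note that
\begin{equation}\label{eq.logs}
\log(el/m)\leq\Lambda\log(ek/m)\qquad\text{for }1\leq m\leq k.
\end{equation}

Being symmetric, $G_m$ takes at most $\binom{2l+2m}{2m}$ values. The logarithm of this number is at most $2m\log(2el/m)$ for $m\leq l$, and at most $2l\log(2em/l)$ for $m\geq l$. Moreover, if $k<l$, then $n\leq2k\Lambda$ by the maximality of $k$. So \eqref{eq.max} and \eqref{eq.link} yield
\begin{equation*}
L_m\leq Km^{1-s}\cdot\begin{cases}\sqrt{m\Lambda\log(ek/m)}&\text{if }m\leq k,\\ \sqrt{k\Lambda\log(em/k)}&\text{if }m>k.\end{cases}
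\end{equation*}
Since $s>1$, it follows that
\begin{equation}\label{eq.tail}
\sum_{m>k}L_m\leq K_sk^{3/2-s}\sqrt\Lambda.
\end{equation}
If $s<3/2$, the same bound holds for $\sum_{m\leq k}L_m$. By \eqref{eq.logs} with $m=1$, it also holds for the first term in \eqref{eq.sum}. This settles the case $s<3/2$.

Now let $s=3/2$. Since $\Phi(0)=0$ and $\epsilon$ is symmetric, removing the absolute value costs at most a factor $2$. Let $\theta(\epsilon)$ maximize $\langle\epsilon,\Phi(\theta)\rangle$ on $\Theta$. Conditionally on $\epsilon$, let $Y_1,Y_2,\ldots\in V$ be i.i.d.\ with expectation $\theta(\epsilon)$. By \eqref{eq.chain}, \eqref{eq.max} and \eqref{eq.tail},
\begin{equation}\label{eq.critical}
\me\sup_{\theta\in\Theta}\langle\epsilon,\Phi(\theta)\rangle\leq K\sqrt{\log(el)}+\sum_{m\leq k}\me\langle\epsilon,G_m(Y_1,\dots,Y_{2m})\rangle.
\end{equation}
Write $D_N:=\dtc(Y_1,\dots,Y_N)$. By \eqref{eq.link} and Lemmas~\ref{lem.info} and~\ref{lem.diff}, the summand with index $m$ is at most
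\begin{equation*}
8\sqrt{D_{2m}/m}+36\,m^{-1/6}\sqrt{\log(2l)}.
\end{equation*}
The second terms sum to at most $K\sqrt{\log(el)}$.

For the first terms, we use that the sequence $(Y_r)$ is exchangeable. The numbers $h_r:=H(Y_r|Y_1,\dots,Y_{r-1})\in[0,\log(2l)]$ are therefore non-increasing, and
\begin{equation*}
D_N=\sum_{r=1}^N(h_r-h_N)=\sum_{r<N}r(h_r-h_{r+1}).
\end{equation*}
Consequently,
\begin{equation*}
\sum_m\frac{D_{2m}}{m}=\sum_{r\geq1}(h_r-h_{r+1})\sum_{m>r/2}\frac rm\leq4\log(2l).
\end{equation*}
The sum in \eqref{eq.critical} has at most $1+\log_2k$ terms. By Cauchy--Schwarz, the first terms thus sum to at most $K\sqrt{\log(el)\log(ek)}$.
\end{proof}

For the application, let $x_1,\dots,x_n$ be i.i.d.\ and regard $\phi_\theta$ as an integrable loss function. We set $\mathcal L(\theta):=\me\phi_\theta(x_1)$ and $\mathcal L_n(\theta):=\frac1n\sum_i\phi_\theta(x_i)$.

\begin{corollary}\label{cor.lasso}
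Let $\phi_\theta(x)$ be twice continuously differentiable in $\theta$. Suppose that
\begin{equation*}
|\partial_j\phi_\theta(x)|\leq a(x),\qquad|\partial_j\partial_{j'}\phi_\theta(x)|\leq b(x)\qquad\text{for all }j,j'\text{ and }\|\theta\|_1\leq3M,
\end{equation*}
where $\me a(x_1)^2\leq A^2$ and $\me b(x_1)^2\leq B^2$. Let $\theta_0\in\Theta_0\subset\Theta$ have $k_0$ nonzero coordinates, and assume $\mathcal L(\theta)-\mathcal L(\theta_0)\geq\kappa\|\theta-\theta_0\|_2^2$ on $\Theta_0$ for some $\kappa>0$. If $0<\alpha<1$ and
\begin{equation*}
\lambda\geq\frac{K(A+BM)}\alpha\sqrt{\frac{\log(el)}n},
\end{equation*}
then, with probability at least $1-\alpha$, every minimizer $\hat\theta$ of $\mathcal L_n+\lambda\|\cdot\|_1$ over $\Theta_0$ satisfies $\|\hat\theta-\theta_0\|_2\leq2\lambda\sqrt{k_0}/\kappa$.
\end{corollary}

\begin{proof}
Set $\nu(\theta):=(\mathcal L_n-\mathcal L)(\theta)-(\mathcal L_n-\mathcal L)(\theta_0)$. We claim that
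\begin{equation*}
\me\sup_{0<\|\theta-\theta_0\|_1\leq2M}\frac{|\nu(\theta)|}{\|\theta-\theta_0\|_1}\leq K(A+BM)\sqrt{\frac{\log(el)}n}.
\end{equation*}
Split $\phi_\theta-\phi_{\theta_0}$ into its linear Taylor term at $\theta_0$ and a remainder. By symmetrization and \eqref{eq.max}, the linear term contributes at most $KA\sqrt{\log(el)/n}$. On the $\ell_1$-ball of radius $r\leq2M$ around $\theta_0$, the map $\Phi$ built from the remainders is $(B_nr,B_n,2)$-smooth, where $B_n^2:=\frac1n\sum_ib(x_i)^2$. By symmetrization and Proposition~\ref{prop.polytope}, the corresponding part of $|\nu|$ has expected supremum at most $KBr^2\sqrt{\log(el)/n}$ on this ball. Dividing by $r/2$ and summing over $r=2M,M,M/2,\dots$ proves the claim.

By Markov's inequality, $|\nu(\theta)|\leq\lambda\|\theta-\theta_0\|_1$ on $\Theta$ with probability at least $1-\alpha$. On this event, with $S$ the support of $\theta_0$,
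\begin{align*}
\kappa\|\hat\theta-\theta_0\|_2^2&\leq\lambda\big(\|\hat\theta-\theta_0\|_1+\|\theta_0\|_1-\|\hat\theta\|_1\big)\\
&\leq2\lambda\|(\hat\theta-\theta_0)_S\|_1\leq2\lambda\sqrt{k_0}\,\|\hat\theta-\theta_0\|_2.\qedhere
\end{align*}
\end{proof}

\section{A Majorizing Measures Bound for Convex Hulls}

Proposition~\ref{prop.polytope} does not notice when vertices are close to each other. We now decompose the generating set into scales and sample each scale separately, using fewer samples on the finer scales.

\subsection{Decomposition into Scales}

The following lemma is a variant of Talagrand's representation of a set by its normalized chaining increments \cite{Talagrand05}.

\begin{lemma}\label{lem.scales}
Let $T\subset E$ have diameter $1$ and contain $0$. Let $\gamma:=2\gamma_2(T)\geq1$ and $2<q\leq4$. Then there are subsets $V_0\subset T$ and $V_1,V_2,\dots$ of the unit ball with $\log|V_j|\leq K\gamma^2q^j$ such that every $\theta\in\conv T$ can be written as
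\begin{equation*}
\theta=\sum_{j\geq0}a_j\theta_j,\qquad\theta_j\in\conv V_j,\qquad a_0=1,\qquad\sum_{j\geq1}q^{j/2}a_j\leq1,
\end{equation*}
where each $q^{j/2}a_j$ is a nonnegative integer multiple of $2^{-j-1}$.
\end{lemma}

\begin{proof}
Choose sets $T_h$ as in the definition of $\gamma_2(T)$ with $\sum_h2^{h/2}\dist(t,T_h)\leq\gamma$ for all $t\in T$. For $j\geq0$, let $h(j)$ be the least integer with $2^{h(j)}\geq36\gamma^2q^j$. These integers are distinct because $q>2$. Let $\pi_jt$ be a point of $T_{h(j)}$ closest to $t$. Then $\sum_jq^{j/2}\|t-\pi_jt\|\leq1/6$, and so
\begin{equation}\label{eq.increments}
\sum_{j\geq1}q^{j/2}\|\pi_jt-\pi_{j-1}t\|\leq\frac{1+\sqrt q}6\leq\frac12.
\end{equation}
Set $V_0:=T_{h(0)}$. For $j\geq1$, let $V_j$ consist of $0$ and the normalized nonzero differences $\pi_jt-\pi_{j-1}t$, $t\in T$. The cardinalities are as claimed.

A finite convex combination $\theta=\sum_t\lambda_tt$ is the sum of $\sum_t\lambda_t\pi_0t\in\conv V_0$ and the vectors $\sum_t\lambda_t(\pi_jt-\pi_{j-1}t)$, $j\geq1$. The $j$-th of these belongs to $a_j\conv V_j$ whenever $a_j\geq\sum_t\lambda_t\|\pi_jt-\pi_{j-1}t\|$. We take the least such $a_j$ on the prescribed grid. The rounding adds at most $\sum_{j\geq1}2^{-j-1}=1/2$ to the bound \eqref{eq.increments}.
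\end{proof}

\subsection{Proof of Theorem~\ref{thm.hull} and Two Examples}\label{sec.hull}

\begin{proof}[Proof of Theorem~\ref{thm.hull}]
By translation and scaling, we may assume $0\in T$, $\Delta=A=B=1$ and $\Phi(0)=0$. We apply Lemma~\ref{lem.scales} with $q:=2^{s-1/2}>2$. It suffices to prove $\me\sup_{\theta\in\conv T}|\langle\epsilon,\Phi(\theta)\rangle|\leq K_s\gamma$.

Fix $\theta=\sum_ja_j\theta_j\in\conv T$. Since $\sum_{j\geq1}a_j\leq1$, every sum $\sum_{j\leq p}a_ju_j$ with $u_j\in\conv V_j$ lies in the set on which $\Phi$ is smooth. Independently for each $j$, take i.i.d.\ variables $Y_{j,1},Y_{j,2},\ldots\in V_j$ with expectation $\theta_j$. Let $\bar Y_{j,m}$ be the mean of the first $m$ of them, and set
\begin{equation*}
Z_p:=\sum_{j=0}^pa_j\bar Y_{j,2^{p-j}},\qquad Z_p^+:=\sum_{j=0}^pa_j\bar Y_{j,2^{p+1-j}}.
\end{equation*}
Then $Z_{p+1}=Z_p^++a_{p+1}Y_{p+1,1}$, and $Z_p\to\theta$ almost surely.

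The step from $Z_p$ to $Z_{p+1}$ involves only the data
\begin{equation*}
\omega_p:=\big((a_j)_{j\leq p+1},\ (Y_{j,r})_{j\leq p+1,\ r\leq2^{p+1-j}}\big).
\end{equation*}
Let $\Omega_p$ be the set of all possible values of $\omega_p$, for all $\theta$ together. Each $a_j$ has at most $2^{j+1}+1$ possible values. Since $q>2$,
\begin{equation}\label{eq.omega}
\log(2|\Omega_p|)\leq K(p+1)^2+K\gamma^2\sum_{j=0}^{p+1}2^{p+1-j}q^j\leq K_s\gamma^2q^p.
\end{equation}

We define two kinds of links on $\Omega_p$. The first one adds a new scale:
\begin{equation*}
F_p(\omega_p):=\frac{\Phi(Z_{p+1})-\Phi(Z_p^+)}{a_{p+1}},
\end{equation*}
with $F_p:=0$ if $a_{p+1}=0$. Clearly, $\|F_p\|_2\leq1$. The second one doubles the samples. For each $j\leq p$, keep half of the $2^{p+1-j}$ points $Y_{j,r}$ and call their mean $u_j$. Let $\Gamma_p(\omega_p)$ be the average of
\begin{equation*}
\Phi(Z_p^+)-\Phi\Big(\sum_{j\leq p}a_ju_j\Big)
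\end{equation*}
over all choices of the $p+1$ halves. Then $\me\Gamma_p(\omega_p)=\me\Phi(Z_p^+)-\me\Phi(Z_p)$. To bound $\Gamma_p$, we halve one scale at a time. With the other scales held fixed, Lemma~\ref{lem.sub} applies to translates of the points $a_jY_{j,r}$, whose mutual distances are at most $2a_j$. Using $2^{s-1}\leq q^{s/2}$, we obtain
\begin{equation}\label{eq.gamma}
\|\Gamma_p\|_2\leq\sum_{j=0}^p(2a_j)^s2^{(p-j)(1-s)}\leq4\cdot2^{p(1-s)}\sum_{j\geq0}(q^{j/2}a_j)^s\leq8\cdot2^{p(1-s)}.
\end{equation}

Telescoping gives
\begin{equation*}
\Phi(\theta)=\me\Phi(Y_{0,1})+\sum_{p\geq0}\me\Gamma_p(\omega_p)+\sum_{p\geq0}a_{p+1}\me F_p(\omega_p).
\end{equation*}
The functions $\Gamma_p$ and $F_p$ on $\Omega_p$ do not depend on $\theta$, and $\sum_pq^{p/2}a_{p+1}\leq1$. So $\sup_\theta|\langle\epsilon,\Phi(\theta)\rangle|$ is at most
\begin{equation*}
\max_{w\in V_0}|\langle\epsilon,\Phi(w)\rangle|+\sum_{p\geq0}\max_{\omega\in\Omega_p}|\langle\epsilon,\Gamma_p(\omega)\rangle|+\sup_{p\geq0}q^{-p/2}\max_{\omega\in\Omega_p}|\langle\epsilon,F_p(\omega)\rangle|.
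\end{equation*}
By \eqref{eq.max}, the first term has expectation at most $K\gamma$. By \eqref{eq.max}, \eqref{eq.omega} and \eqref{eq.gamma}, the second has expectation at most
\begin{equation*}
K_s\gamma\sum_{p\geq0}(2^{1-s}\sqrt q)^p=K_s\gamma\sum_{p\geq0}2^{-p(s-3/2)/2}\leq K_s\gamma.
\end{equation*}
By Hoeffding's inequality, the third term exceeds $u$ with probability at most $\sum_p2|\Omega_p|e^{-u^2q^p/2}$. For $u\geq K_s\gamma$, this is at most $\sum_pe^{-u^2q^p/4}\leq Ke^{-u^2/4}$ by \eqref{eq.omega}. Hence its expectation is at most $K_s\gamma$ as well.
\end{proof}

\begin{example}\label{ex.design}
Let each covariable be a linear map $x_i:\mr^l\to E_i$ into a finite-dimensional normed space, and let $\phi_\theta(x_i)=g_i(x_i\theta)$, where $g_i$ is $(1,1,2)$-smooth on $E_i$. Equip $E:=E_1\times\dots\times E_n$ with the norm $(\frac1n\sum_i\|u_i\|^4)^{1/4}$. By Cauchy--Schwarz, $u\mapsto n^{-1/2}(g_i(u_i))_{i\leq n}$ is $(1,1,2)$-smooth on $E$. Let $T:=\{\pm M(x_ie_j)_{i\leq n}:j\in[l]\}\subset E$ be the set of signed and scaled columns of the design, and let $\Delta$ be its diameter. Then
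\begin{equation*}
\me\sup_{\theta\in\Theta}|X_\theta-X_0|\leq K\sqrt n\,(1+\Delta)\,\gamma_2(T).
\end{equation*}
This depends only on the distances between the columns. For smooth $g_i$, it is a counterpart of \cite[Theorem~1.3]{Lederer10} that allows any number of linear forms, any norm and any correlation pattern.
\end{example}

\begin{example}
The unit ball of the nuclear norm on $d\times d$ matrices is the convex hull of $T:=\{uw^T:\|u\|_2=\|w\|_2=1\}$. For $0<\delta\leq2$, this set is covered by $(K/\delta)^{2d}$ balls of radius $\delta$, so $\gamma_2(T)\leq K\sqrt d$ by the entropy bound. If $\Phi$ is $(1,1,2)$-smooth on the nuclear norm ball of radius $3$, the expected supremum of $|X_\theta-X_0|$ over the unit ball is at most $K\sqrt{nd}$, although there are $d^2$ parameters.
\end{example}

\section{Lower Bounds}

As in \cite{Feldman16}, our examples are made of many bumps whose heights can be chosen independently. On $\Theta$, we place the bumps at sparse vectors. On a general body, we place them on caps.

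\subsection{Bumps at Sparse Vectors}

For integers $m\geq1$ and $b\geq4$ and a word $w\in[b]^m$, we define the probability vector
\begin{equation*}
z^w:=\frac1m\sum_{a=1}^me_{(a,w_a)}\in\mr^{[m]\times[b]}.
\end{equation*}

\begin{lemma}\label{lem.bumps}
There are infinitely differentiable functions $f_1,\dots,f_n$ on $\mr^{[m]\times[b]}$ with $f_i(0)=0$ such that, for $z,\tilde z$ in the unit $\ell_1$-ball,
\begin{equation}\label{eq.bump}
\|\nabla f_i(z)\|_\infty\leq K,\qquad\|\nabla f_i(z)-\nabla f_i(\tilde z)\|_\infty\leq K\min\{1,m\|z-\tilde z\|_1\},
\end{equation}
and
\begin{equation*}
\me\max_{w\in[b]^m}\sum_{i=1}^n\epsilon_if_i(z^w)\geq K^{-1}\sqrt{n\min\{n,m\log b\}}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\mathcal C\subset[b]^m$ be a maximal set of words with mutual Hamming distances at least $m/4$. At most $2^mb^{m/4}\leq b^{3m/4}$ words have distance less than $m/4$ from a given word. So $|\mathcal C|\geq b^{m/4}$, and in particular $|\mathcal C|\geq2$. Fix an infinitely differentiable $\rho:\mr\to[0,1]$ that vanishes on $(-\infty,0.95]$ and equals $1$ on $[1,\infty)$. For signs $\xi_{i,w}$ to be chosen, set
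\begin{equation*}
\sigma_w(z):=\frac1m\sum_{a=1}^m\rho(mz_{(a,w_a)}),\qquad f_i(z):=\sum_{w\in\mathcal C}\xi_{i,w}\,\rho(\sigma_w(z)).
\end{equation*}
If $\sigma_w(z)>0.95$, more than $0.95m$ of the coordinates $z_{(a,w_a)}$ exceed $0.95/m$. Two words of $\mathcal C$ agree in at most $0.75m$ places. If both had this property, more than $1.15m$ coordinates would exceed $0.95/m$, so that $\|z\|_1>1$. At each point of the unit ball, all but at most one of the summands of $f_i$ therefore vanish together with their derivatives. The first and second partial derivatives of $\rho\circ\sigma_w$ are bounded by $K$ and $Km$, which gives \eqref{eq.bump}. Moreover, $f_i(z^w)=\xi_{i,w}$ for $w\in\mathcal C$.

Let $p:=\min\{n,\lfloor\log_2|\mathcal C|\rfloor\}$, and split $[n]$ into $p$ blocks of size at least $n/(2p)$. We choose the signs so that each of the $2^p$ sign vectors that are constant on the blocks occurs as $(\xi_{i,w})_{i\leq n}$ for some $w\in\mathcal C$. By Khintchine's inequality, the expected maximum is then at least $p\sqrt{n/(4p)}=\sqrt{np}/2$.
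\end{proof}

\subsection{Proof of Theorem~\ref{thm.ball}(ii)}\label{sec.lower}

One sparsity level suffices for $s\neq3/2$. For $s=3/2$, we use about $\log k$ levels and realize them simultaneously as marginals of a single probability vector.

\begin{proof}[Proof of Theorem~\ref{thm.ball}(ii)]
It is enough to find $(K,K,s)$-smooth functions, and we may leave coordinates unused. Lemma~\ref{lem.bumps} with $m=1$ and $b=l$ gives the lower bound $K^{-1}\sqrt{n\log(el)}$ for $l\geq4$. For $l\leq3$, the functions $\phi_\theta(x_i)=\theta_1$ do the same. This proves the claim if $s>3/2$ or $k<8$. So let $k\geq8$, and recall that $k\Lambda\leq n$ for $\Lambda=\log(el/k)$.

If $s<3/2$, take $m:=\lfloor k/4\rfloor$ and $b:=\lfloor l/m\rfloor\geq\max\{4,el/k\}$. Set $\phi_\theta(x_i):=m^{1-s}f_i(\theta)$. These functions are $(K,K,s)$-smooth because $m^{1-s}\min\{1,mt\}\leq t^{s-1}$. Since $\min\{n,m\log b\}\geq k\Lambda/8$, the expected supremum is at least $K^{-1}k^{1-s}\sqrt{nk\Lambda}$, as required.

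If $s=3/2$, take $J:=\lfloor\log_8k\rfloor\geq1$ and $b:=\lfloor l^{1/J}/2\rfloor\geq4$. Then $(2b)^J\leq l\leq b^{2J}$, and \eqref{eq.logs} gives
\begin{equation}\label{eq.budget}
2^J\log b\leq k^{1/3}\Lambda\log(ek)\leq Kn.
\end{equation}
We index $(2b)^J$ coordinates by the pairs $(a,c)\in\{0,1\}^J\times[b]^J$ and write $a|j:=(a_1,\dots,a_j)$. For $j\in[J]$, let $P_j$ be the linear map into $\mr^{\{0,1\}^j\times[b]}$ with $P_je_{(a,c)}:=e_{(a|j,c_j)}$. It does not increase the $\ell_1$-norm. Let $f_{1,j},\dots,f_{n,j}$ be the functions of Lemma~\ref{lem.bumps} for $m=2^j$, where we identify $[m]$ with $\{0,1\}^j$. We set
\begin{equation*}
\phi_\theta(x_i):=\sum_{j=1}^J2^{-j/2}f_{i,j}(P_j\theta).
\end{equation*}
These functions are $(K,K,3/2)$-smooth by \eqref{eq.bump}, because $\sum_{j\geq1}2^{-j/2}\min\{1,2^jt\}\leq K\sqrt t$.

Now let arbitrary words $w^j\in[b]^{\{0,1\}^j}$, $j\in[J]$, be given. Put $c(a):=(w^1_{a|1},\dots,w^J_{a|J})$ and
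\begin{equation*}
\theta:=2^{-J}\sum_{a\in\{0,1\}^J}e_{(a,c(a))}\in\Theta.
\end{equation*}
Then $P_j\theta=z^{w^j}$ for every $j$. So the $J$ levels can be maximized separately, and Lemma~\ref{lem.bumps} and \eqref{eq.budget} yield
\begin{equation*}
\me\sup_{\theta\in\Theta}X_\theta\geq K^{-1}\sum_{j=1}^J2^{-j/2}\sqrt{n2^j\log b}=K^{-1}J\sqrt{n\log b}\geq K^{-1}\sqrt{nJ\log l}.
\end{equation*}
Since $X_0=0$ and $J\geq K^{-1}\log(ek)$, the proof is complete.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.converse}}\label{sec.converse}

If $C$ cannot be approximated with few vertices, duality provides many caps with small overlap. The logarithmic factor in the theorem is the price for this overlap.

\begin{proof}[Proof of Theorem~\ref{thm.converse}]
For (i), we apply Proposition~\ref{prop.polytope} to a set $V\subset C$ that attains $v(C,\delta)$. Moving $\theta$ by at most $\delta$ changes $X_\theta$ by at most $n\delta$, and the claim follows.

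For (ii), set $\eta:=\delta/5$, $L:=\lceil l\log(3/\eta)\rceil$ and $N:=2^{n+1}$. If $K$ is large enough, the assumption implies $v(C,\delta)>8NL+1$. Let $P\subset C$ be an $\eta$-net of $C$, and let $\mathcal U$ be an $\eta$-net in the dual unit ball, both with at most $e^L$ elements. For $u\in\mathcal U$, we define
\begin{equation*}
h(u):=\max_{z\in P}\langle u,z\rangle,\qquad P_u:=\{z\in P:\langle u,z\rangle\geq h(u)-2\eta\}.
\end{equation*}
Suppose that $S\subset P$ meets every cap $P_u$. For any $\tilde u$ in the dual unit ball, and $u\in\mathcal U$ within distance $\eta$ of it,
\begin{equation*}
\max_{\theta\in C}\langle\tilde u,\theta\rangle\leq h(u)+2\eta\leq\max_{z\in S}\langle u,z\rangle+4\eta\leq\max_{z\in S}\langle\tilde u,z\rangle+\delta.
\end{equation*}
By separation, $\conv S$ is within distance $\delta$ of every point of $C$. Hence $|S|>8NL+1$.

It follows that no probability measure on $P$ gives mass at least $1/(8N)$ to every cap, since otherwise $8NL+1$ independent draws would meet all caps with positive probability. By the minimax theorem, there is a probability measure $\mu$ on $\mathcal U$ with
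\begin{equation*}
\mu\{u:z\in P_u\}\leq\frac1{8N}\qquad\forall z\in P.
\end{equation*}
Draw $u_1,\dots,u_N$ independently from $\mu$, and let $z_a\in P$ be a maximizer of $\langle u_a,\cdot\rangle$, chosen as a function of $u_a$. Call $a$ \emph{good} if $z_a$ lies in none of the caps $P_{u_{a'}}$ with $a'\neq a$. Each index fails to be good with probability at most $1/8$. So with probability at least $3/4$, there are at least $N/2=2^n$ good indices. The probability that some point of $P$ lies in $L$ or more of the $N$ caps is at most $e^L8^{-L}<1/2$. We fix an outcome with at least $2^n$ good indices and no such point.

Define $g_a(\theta):=(\langle u_a,\theta\rangle-h(u_a)+\eta)_+$. On $C$, we have $g_a\leq2\eta$. If $g_a(\theta)>0$, then every point of $P$ within distance $\eta$ of $\theta$ lies in $P_{u_a}$. So at most $L$ of the $g_a$ are positive at any $\theta\in C$. We label $2^n$ good indices bijectively by sign vectors $\xi^a\in\{\pm1\}^n$ and set
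\begin{equation*}
f_i:=\Big(\sum_{a:\,\xi^a_i=1}g_a^p\Big)^{2/p},\qquad p:=3+\log L.
\end{equation*}
For a labeled index $a$, the value $f_i(z_a)$ is $\eta^2$ if $\xi_i^a=1$, and $0$ otherwise.

It remains to check the smoothness. The function $\psi(y):=\|y_+\|_p^2$ is convex and continuously differentiable, and its derivative vanishes where $y_+=0$. Elsewhere it is twice continuously differentiable, and H\"older's inequality gives
\begin{equation*}
|\psi'(y)w|\leq2\|y_+\|_p\|w_I\|_p,\qquad0\leq\psi''(y)[w,w]\leq2(p-1)\|w_I\|_p^2,
\end{equation*}
where $w_I$ is the restriction of $w$ to $I:=\{a:y_a>0\}$. At the points $y$ that come from $C$, we have $|I|\leq L$, so that $\|w_I\|_p\leq e\|w\|_\infty$ and $\|y_+\|_p\leq2e\eta$. Integrating along segments in $C$ shows that $\phi_\theta(x_i):=f_i(\theta)/(Kp)$ is $(1,1,2)$-smooth on $C$. If $a$ and $a'$ carry the labels $\epsilon$ and $-\epsilon$, then
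\begin{equation*}
X_{z_a}-X_{z_{a'}}=\frac{n\eta^2}{Kp}.
\end{equation*}
Since $p\leq K\log(el/\delta)$, this proves (ii).
\end{proof}

\section{Conclusion}

On the $\ell_1$-ball, the rate $\sqrt{n\log l}$ does not require linear structure. Smoothness of any order $s>3/2$ with respect to the $\ell_1$-norm is enough, and no lower order is. On more general convex sets, smooth processes are governed by the points that generate the set as a convex hull. Two questions remain open here: to what extent the neighborhood in Theorem~\ref{thm.hull} can be dispensed with, and whether the factor $\log(el/\delta)$ in the lower bound of Theorem~\ref{thm.converse} is needed.

\end{document}
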